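# A direct proof of the axiomatization of strong possibilistic independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Fariñas del Cerro, Herzig and Prade (1994) gave five axioms for strong independence and proved them sound and complete, in the following sense: a set function whose min-based conditionals are defined is a possibility measure exactly when the relation it induces satisfies the axioms. We prove this theorem in a few lines from the definitions, for any Boolean algebra of events. The proof uses neither qualitative orderings nor their representation theorem, and it shows that two of the five axioms suffice. We also consider relations that are not assumed to come from a set function. For these the five axioms do not characterize strong independence, but they do so together with a sixth one, provided that the algebra is at most countable or that any totally ordered scale is allowed.

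## 0 INTRODUCTION

An accepted proposition C is *strongly independent* of A when learning A leaves the degree of certainty of C unchanged. This notion was introduced in possibility theory by Dubois, Fariñas del Cerro, Herzig and Prade (1994), henceforth DFHP. Their main theorem says that five axioms on the (in)dependence relation are enough to make the underlying measure a possibility measure. Their proof turns the relation into an ordering of events, verifies the postulates of qualitative necessity orderings one by one, and concludes with a representation theorem of Dubois (1986).

In this paper we show that the ordering is not needed. If a disjunction were more possible than both of its disjuncts, the fifth axiom would make it more possible than itself, and this observation is the whole completeness argument. Section 1 gives the definitions and Section 2 the proof. Section 3, which that proof does not use, treats relations given without a measure. Section 4 compares our argument with earlier work.

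The letters A, B, C, E and X range over a Boolean algebra of subsets of a set Ω, finite or not. Its members are called events, its operations are written ∧, ∨ and ¬, and True and False stand for Ω and ∅.

## 1 POSSIBILITY THEORY

### 1.1 Possibility Measures

Let Π map events into [0,1], and put N(A) = 1 − Π(¬A). The mapping Π is a *possibility measure* (Zadeh 1978) if it satisfies

(non triviality)  Π(True) > Π(False)

(maxitivity)  Π(A∨B) = max(Π(A), Π(B)).

Its dual N is a *necessity measure* exactly when Π is a possibility measure. As in DFHP, the values Π(True) = 1 and Π(False) = 0 are a convention of scale. Theorem 1 and its proof are the same whether or not this convention is imposed on Π from the start.

### 1.2 Conditional Possibility

The *conditional possibility* Π(B|A) is the greatest x in [0,1] such that min(x, Π(A)) = Π(A∧B) (Hisdal 1978, Dubois and Prade 1986). Explicitly,

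Π(B|A) = 1 if Π(A) = Π(A∧B),

Π(B|A) = Π(A∧B) if Π(A) > Π(A∧B).

The conditional necessity is N(C|A) = 1 − Π(¬C|A).

The equation has no solution when Π(A) < Π(A∧B). So to say that the conditionals of Π are defined is to say that Π satisfies

(monotony)  If B ⊆ A then Π(B) ≤ Π(A).

The theorem of DFHP refers to N(C|A) for all A and C, and therefore presupposes this. We make the presupposition explicit. Remark 2 below shows that the theorem would be false without it.

## 2 STRONG INDEPENDENCE

### 2.1 The Relation and its Axioms

**(Def ≉>)** *C is strongly independent of A*, written A ≉> C, iff N(C|A) = N(C) > 0. Otherwise we write A ≈> C.

To save negations, we abbreviate A ≉> ¬B by A ▷ B, and A ≈> ¬B by A ⋫ B. The relation ≈> is called a *dependence relation* if it satisfies the five axioms below. The last line of the right column is obtained by contraposition, with B and C replaced by their negations.

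| | Axiom of DFHP | The same axiom written with ▷ |
|---|---|---|
| (1) | True ≉> True | True ▷ False |
| (2) | A ≈> False | A ⋫ True |
| (3) | If A∨B ≈> ¬B and B∨C ≈> ¬C then A∨C ≈> ¬C | If A∨B ⋫ B and B∨C ⋫ C then A∨C ⋫ C |
| (4) | A ≈> ¬A | A ⋫ A |
| (5) | If A ≈> B∧C then A ≈> B or A ≈> C | If A ▷ B and A ▷ C then A ▷ B∨C |

### 2.2 Soundness and Completeness

**Theorem 1** (soundness and completeness, DFHP). Let Π be a mapping from events to [0,1] whose conditionals are defined, and let ≈> be given by (Def ≉>). Then ≈> is a dependence relation iff N is a necessity measure.

*Proof.* By definition, A ▷ B means Π(B|A) = Π(B) < 1. Now Π(B|A) < 1 holds exactly when Π(A) > Π(A∧B), and in that case Π(B|A) = Π(A∧B). Hence

(∗)  A ▷ B iff Π(A) > Π(A∧B) = Π(B),

and in particular

(∗∗)  for B ⊆ A:  A ▷ B iff Π(A) > Π(B).

Thus (2) and (4) always hold, and (1) is (non triviality). It remains to show that (5) implies (maxitivity), and that (maxitivity) implies (3) and (5).

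*Completeness.* Assume (5) and let E = A∨B. By (monotony), Π(E) ≥ max(Π(A), Π(B)). If the inequality were strict, (∗∗) would give E ▷ A and E ▷ B. Then (5) would give E ▷ E, that is, Π(E) > Π(E). So equality holds.

*Soundness.* Assume (maxitivity). By (∗∗), A∨B ⋫ B amounts to Π(A) ≤ Π(B), so (3) is the transitivity of ≤. For (5), let A ▷ B and A ▷ C. By (∗),

Π(A) > max(Π(A∧B), Π(A∧C)) = max(Π(B), Π(C)).

This reads Π(A) > Π(A∧(B∨C)) = Π(B∨C), which is A ▷ B∨C. Q.E.D.

Only (1) and (5) were used for completeness, so the proof gives a little more.

**Corollary.** Under the hypotheses of Theorem 1, N is a necessity measure iff (1) and (5) hold. These two axioms then imply the other three.

**Remark 1.** Neither of the two can be dropped from the list of five. A constant Π induces the empty relation ▷, which satisfies every axiom except (1). The uniform probability on two points is not maxitive, yet its relation satisfies (1) to (4). Axiom (3) holds there because A∨B ⋫ B just means A ⊆ B.

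**Remark 2.** No convention for missing conditionals extends Theorem 1 to all mappings. Take the algebra with two atoms a and b, and let

Π(False) = 0, Π(a) = Π(b) = 1, Π(True) = 1/2.

Only Π(a|True) and Π(b|True) are undefined. Their values are irrelevant, since A ▷ B requires Π(B) < 1. Moreover Π(True|A) = 1 for every A. So A ▷ B holds iff A ≠ False and B = False. This is also the relation of the possibility measure obtained by raising Π(True) to 1. All five axioms therefore hold, although Π is not a possibility measure.

## 3 RELATIONS GIVEN WITHOUT A MEASURE

In Theorem 1 the relation is induced by a given mapping Π. One may ask whether every relation satisfying (1) to (5) is induced by some mapping. The answer is negative, as is suggested by the observation of DFHP (Section 5) that their weak independence obeys the same axioms.

**Example.** On two atoms, take the possibility measure with Π(False) = 0, Π(b) = 1/2 and Π(a) = 1. Its relation consists of True ▷ b and of A ▷ False for all A ≠ False. Add the pair a ▷ b.

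Axioms (1), (3) and (4) are unaffected, because they only involve pairs whose right member is included in the left one. Axioms (2) and (5) hold because the only right members are False and b. But no mapping Π′ induces the enlarged relation: by (∗), a ▷ b requires Π′(b) = Π′(False), whereas b ▷ False requires Π′(b) > Π′(False).

What is missing is an axiom that reduces arbitrary pairs to nested ones:

(6)  A ▷ B iff (A ▷ A∧B and B ⋫ A∧B).

In the next theorem the scale of Π may be any totally ordered set with a greatest element 1. We still define the relation induced by Π through Π(B|A) = Π(B) < 1, and the proof of Theorem 1 applies unchanged.

**Theorem 2** (construction of Π from ▷). Let ▷ be any relation on events that satisfies (1) to (5).

1. There is a possibility measure Π, with values in a totally ordered set, for which (∗∗) holds. If the algebra is finite or countable, Π can be taken with values in [0,1], Π(False) = 0 and Π(True) = 1.
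2. The relation ▷ is induced by a possibility measure on some totally ordered scale iff it satisfies (6). In that case it is induced by the measure of part 1.

*Proof.* 1. Let L(B) = {X : X∨B ⋫ B}. By (4), A ⊆ B implies A ∈ L(B), and in particular A ∈ L(A). Together with (3), this shows that A ∈ L(B) iff L(A) ⊆ L(B). So L is monotone, and for B ⊆ A we have

A ▷ B iff A ∉ L(B) iff L(B) ⊊ L(A).

Let E = A∨B. By (4) and (5), one of E ▷ A and E ▷ B fails. Hence L(E), which contains both L(A) and L(B), equals one of them. The values of L are therefore totally ordered by inclusion, with greatest element L(True), and L is maxitive. It is non trivial by (1). Take Π = L.

If the algebra is at most countable, give the events positive weights with a finite sum, and replace each L(A) by its total weight. This preserves strict inclusions as strict inequalities. An increasing affine change of scale then sends the values at False and True to 0 and 1.

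2. For any possibility measure satisfying (∗∗), the right side of (6) says that Π(A) > Π(A∧B) = Π(B). So for such a measure, (6) is equivalent to (∗). Applied to a measure that induces ▷, this shows that (6) is necessary. Applied to the measure of part 1, it shows that (6) is sufficient. Q.E.D.

## 4 COMPARATIVE DISCUSSION

The proof of DFHP has three stages. First, their Proposition 4.1 and two construction theorems lead to the translation

(T)  Π(A) > Π(B) iff A∨B ▷ B, for all A and B.

Next, each of the five postulates of qualitative necessity orderings is translated and derived from the axioms. Finally, the theorem of Dubois (1986) leads from orderings back to measures.

The proof of Theorem 1 replaces the first stage by the two sentences that establish (∗), and omits the other two stages. This is possible because its completeness part compares only nested events. The nested case (∗∗) is immediate for every monotone Π. By contrast, (T) says that Π(A) ≤ Π(B) iff Π(A∨B) = Π(B), so for a monotone Π it is equivalent to the maxitivity that has to be proved. Nor does transitivity have to be derived, since the values of Π are already ordered.

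Several ingredients are due to others. Formula (∗) is stated by DFHP for possibility measures; we have derived it without maxitivity. Playing (5) against (4) is their way of obtaining conjunctiveness of the ordering, and a similar step occurs for epistemic entrenchment in Gärdenfors and Makinson (1988). Our contribution is to apply this step directly to the values of Π and to see that nothing else is required. The elementary principle behind it, that a monotone function is maxitive iff its sublevel sets are directed upwards, appears in Kupper and Zapata (2024).

Part 1 of Theorem 2 recovers what the original argument yields for abstract relations, by the standard device of representing a preorder through its lower sets. Axiom (6) rewrites, in terms of the relation alone, a description of strong independence by conditional necessities given in Section 5 of DFHP.

Related axiomatizations are given by Fariñas del Cerro and Herzig (1994) and by Dubois et al. (1997). We know these two papers through their abstracts, and our comparison is with the proof in DFHP, the only proof of Theorem 1 that we have seen. Benferhat et al. (1996) use the name "strong independence" for a different relation.

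## 5 CONCLUSION

For a set function whose conditionals are defined, the first axiom of strong independence expresses non triviality and the fifth expresses maxitivity. Soundness and completeness thus follow directly from the definition of conditioning. The transitivity axiom comes into play when the scale itself has to be built. In that setting the five axioms provide a measure that agrees with the relation on nested events, and a sixth axiom extends the agreement to all events.
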